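# Which network equilibrium does the approximate proximal-extragradient method select?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Equilibrium path flows in a traffic network are not unique, and the approximate proximal-extragradient method of He, Yang and Yuan converges to one of them. We ask whether that one can be predicted from the network, which may have exponentially many paths. The model is the one in their experiment: quartic link costs, logarithmic disutilities and a constant starting vector $x^0$. As the proximal parameters tend to zero, the limits of the method tend to a single equilibrium $\bar x$. For acyclic networks we give a randomized algorithm that describes $\bar x$ with Euclidean error $\varepsilon(\|x^0\|+\|\bar x\|)$. Its running time is polynomial in the size of the network data and in $1/\varepsilon$, and it never lists the paths. The same guarantee in the $\ell_1$ norm would imply $\mathrm{BPP}=\mathrm{PSPACE}$. In fact, on acyclic networks it is PSPACE-hard to decide whether at least 99% or at most 1% of all travellers make one of a given set of turns. This holds for $\bar x$ and for the limit of every run whose parameters obey fixed bounds.

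*Keywords:* Monotone variational inequality; Inexact proximal point algorithm; Path flow; Computational complexity

## 1. Introduction

Let $C=R^n_+$ and let $F$ be monotone. We consider the variational inequality

$$x^*\in C,\qquad (x-x^*)^TF(x^*)\ge 0\quad\forall x\in C,\tag{1.1}$$

whose solution set $C^*$ may contain many points. The proximal point algorithm (PPA) [16] takes $x^{k+1}=J_{\lambda_k}(x^k)$, where $J_\lambda(x)$ is the solution $z$ of

$$z=P_C[x-\lambda F(z)].\tag{1.2}$$

Solodov and Svaiter [17] allowed a fixed relative error in (1.2). He, Yang and Yuan [9] weakened the error criterion and optimized the step length. They proved convergence to some point of $C^*$ and tested the method on a traffic problem whose variables are path flows.

In that problem the link flows are unique but the path flows are not. Quantities such as turning volumes therefore depend on the algorithm, an issue studied empirically in [1]. Li et al. [11] proved that a cumulative logit process selects the Kullback–Leibler projection of its starting point. For projection dynamics they report only numerical findings. Predicting the behaviour of an algorithm is known to be PSPACE-hard for homotopy methods in games [6], the simplex method [5] and online gradient descent [4]. Those results concern path following, pivoting or a changing objective. Here a single convex potential with separable costs is minimized, but the number of variables can be exponential in the input size.

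We prove three results for the traffic model of [9].

* Every run of the method ends within $O(\sqrt{\lambda_{\max}})$ of one equilibrium $\bar x$ (Theorem 3.1). This extends a standard estimate and identifies the object to be predicted.
* On acyclic networks, $\bar x$ can be approximated in the Euclidean norm in randomized polynomial time (Theorem 3.2). So can the limit of the exact PPA with any constant parameter (Section 4).
* On acyclic networks, even a rough prediction of the share of travellers who make given turns is PSPACE-hard (Theorem 5.1).

The answer thus depends on the norm in which the error is measured. This cannot happen when the paths are listed in the input. We know of no earlier polynomial algorithm or hardness theorem for this selection problem.

Throughout, $\|\cdot\|$ is the Euclidean norm, and maxima and positive parts of vectors are taken componentwise.

## 2. Preliminaries and motivation

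An *instance* consists of a directed network, a list of origin/destination (O/D) pairs, rational cost coefficients and a rational $\sigma>0$. Each pair consists of distinct nodes joined by at least one path. The variables are the flows on all $n$ paths joining these pairs, and $x^0=\sigma(1,\dots,1)^T$.

Call the links and the O/D pairs *resources*, and let $d$ be their number. Let $A$ be the $n\times d$ path–resource incidence matrix. The vector of *loads* $s=A^Tx$ contains the link flows and the demands. Put

$$\Phi(x)=\sum_e\phi_e(s_e),\qquad \phi_a(s)=t_a^0s+\tfrac15c_as^5,\qquad \phi_\omega(s)=m_\omega(s\log s-s)-q_\omega s\tag{2.1}$$

for links $a$ and pairs $\omega$, where $t_a^0,c_a,m_\omega>0$. Then $F=\nabla\Phi$ is the mapping of [9, Section 5], with $c_a=0.15\,t_a^0/C_a^4$ for a link of capacity $C_a$.

The function $\Phi$ is convex, continuous and coercive on $C$. Its minimizers form $C^*$, and we write $\Phi^*$ for its minimum. Since $\phi_\omega'(0+)=-\infty$, all demands are positive at equilibria and at the points $J_\lambda(x)$.

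We recall the method of [9]. Fix $0\le\nu<1$, $[\gamma_L,\gamma_U]\subset(0,2)$ and $0<\lambda_{\min}\le\lambda_k\le\lambda_{\max}$. For $y^k\in C$ with positive demands, let

$$\tilde y^k=P_C[x^k-\lambda_kF(y^k)],\qquad \zeta^k=y^k-\tilde y^k,\qquad \Delta_k=2(\zeta^k)^T\{y^k-x^k+\lambda_kF(y^k)\}-\|\zeta^k\|^2 .$$

The point $y^k$ is accepted if

$$\Delta_k\le\nu\bigl(\|x^k-y^k\|^2+\|x^k-\tilde y^k\|^2\bigr).\tag{2.2}$$

Then, with $\gamma_k\in[\gamma_L,\gamma_U]$,

$$x^{k+1}=P_C[x^k-\gamma_k\alpha_k^*(x^k-\tilde y^k)],\qquad \alpha_k^*=\frac{\|x^k-y^k\|^2+\|x^k-\tilde y^k\|^2-\Delta_k}{2\|x^k-\tilde y^k\|^2}.$$

We take $\alpha_k^*=1$ if $\tilde y^k=x^k$. Any sequence obtained in this way is called a *run*.

**Lemma 2.1.** *There is $c>0$, depending only on $\nu,\gamma_L,\gamma_U$, such that $h_k=\gamma_k\alpha_k^*\lambda_k$ lies in $[c\lambda_k,\lambda_k/c]$ and, for all $z\in C$,*

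$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2h_k\{\Phi(y^k)-\Phi(z)\}-c\bigl(\|x^k-y^k\|^2+\|x^k-x^{k+1}\|^2\bigr).\tag{2.3}$$

*For the exact PPA this holds with $y^k=x^{k+1}$, $h_k=\lambda_k$ and $c=1/2$.*

**Proof.** We follow [9, Theorem 3.1] and omit the index $k$. Put $a=x-y$, $b=x-\tilde y$ and

$$\varphi=\tfrac12(\|a\|^2+\|b\|^2-\Delta)=\|b\|^2-\lambda\zeta^TF(y).$$

The projection inequality $(b-\lambda F(y))^T(\tilde y-z)\ge0$ gives

$$b^T(x-z)\ge\varphi+\lambda F(y)^T(y-z)\ge\varphi+\lambda\{\Phi(y)-\Phi(z)\}.$$

Taking $z=y$ and using (2.2), we get

$$\tfrac{1-\nu}{2}(\|a\|^2+\|b\|^2)\le\varphi\le a^Tb.\tag{2.4}$$

Hence $\varphi=\alpha^*\|b\|^2$, also when $b=0$, and $(1-\nu)/2\le\alpha^*\le2/(1-\nu)$. For any $\alpha>0$,

$$\|P_C[x-\alpha b]-z\|^2\le\|x-z\|^2-2\alpha\lambda\{\Phi(y)-\Phi(z)\}-(2\alpha\varphi-\alpha^2\|b\|^2).\tag{2.5}$$

For $\alpha=\gamma\alpha^*$ the last bracket equals $(2-\gamma)\alpha\varphi$. Now (2.3) follows from (2.4) and $\|x^{k+1}-x^k\|\le\alpha\|b\|$. In the exact case $a=b$, $\alpha=1$, and the bracket equals $\|b\|^2$. □

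We compare runs with the projected dynamics of [20]. By [3, Chapter III], there is a unique locally absolutely continuous curve $\xi$ in $C$ with $\xi(0)=x^0$ such that, for almost every $t$,

$$\Phi(z)-\Phi(\xi(t))\ge-\dot\xi(t)^T(z-\xi(t))\quad\forall z\in C.\tag{2.6}$$

Moreover, $\Phi(\xi(t))=\Phi(x^0)-\int_0^t\|\dot\xi\|^2$. Taking $z=x^*\in C^*$ shows that $\|\xi(t)-x^*\|$ is nonincreasing and that

$$\int_0^\infty t\|\dot\xi\|^2dt=\int_0^\infty\{\Phi(\xi)-\Phi^*\}\,dt\le\tfrac12\|x^0-x^*\|^2.\tag{2.7}$$

So $\xi(t)$ converges to an equilibrium $\bar x$, which we call the *selected equilibrium*.

Let $N$ be the binary length of the instance. A quantity is *moderate* if it is at most $2^{\mathrm{poly}(N)}$ for a fixed polynomial. For example, $n$ is moderate.

**Lemma 2.2.** *There is a moderate integer $S\ge1$ such that $\|x^*\|\le S$ on $C^*$, $\Phi(x^0)-\Phi^*\le S$, and*

$$\|\xi(t)-\bar x\|\le St^{-1/5}\qquad(t\ge1).$$

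*If every demand is identically equal to the flow on some link, one $S$ serves for all choices of $m_\omega\in(0,1]$.*

**Proof.** If $x_p^*>1$ for a path $p$ of the pair $\omega$, then $F_p(x^*)=0$ gives $c_a(x_p^*)^4\le q_\omega$ for each link $a$ of $p$. This yields the first two bounds, and a moderate bound on $\xi$.

Let $s^*=A^Tx^*$. Since $|u^4-v^4|\ge|u-v|^4$ for $u,v\ge0$, (1.1) implies

$$\Phi(x)-\Phi^*\ge\sum_a\frac{c_a}{5}|s_a-s_a^*|^5+\sum_\omega\frac{m_\omega|s_\omega-s_\omega^*|^2}{2\max\{s_\omega,s_\omega^*\}}.$$

By (2.7), the left side is at most $\|x^0-x^*\|^2/(2t)$ at $x=\xi(t)$. Thus $\|A^T\xi(t)-s^*\|_1$ is at most a moderate multiple of $t^{-1/5}$. Under the additional hypothesis, the first sum suffices for this conclusion.

We next need a Hoffman-type bound. For $x\in C$, write $(x-x^*,A^Tx-s^*)$ as a sum of vectors $(w^i,A^Tw^i)$ of minimal support whose signs conform to it [15]. By Cramer's rule, each summand is a multiple of an integer vector with at most $d+1$ nonzero entries, each of modulus at most $d!$.

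Subtract from $x$ those $w^i$ for which $A^Tw^i\ne0$. The result lies componentwise between $x$ and $x^*$ and has loads $s^*$, so it belongs to $C^*$. Therefore

$$\operatorname{dist}(x,C^*)\le(d+1)!\,\|A^Tx-s^*\|_1 .$$

Finally, $\|\xi(t)-\bar x\|\le2\operatorname{dist}(\xi(t),C^*)$, because distances to equilibria do not increase. □

Our motivation is Table 4 of [9]. Adding a multiple of $(1,-1,-1,1)$ to its path flows $(x_1,x_3,x_4,x_6)$ changes no load. The equilibria form a segment on which $x_4$ ranges from $0$ to $138.3152$. The reported point satisfies

$$x_1-x_3=26.7410=x_4-x_6,$$

so it is the equilibrium nearest to $x^0=(1,\dots,1)^T$. This is consistent with the identity $F_1-F_3-F_4+F_6=0$, which makes the method conserve $x_1-x_3-x_4+x_6$ until a projection clips one of these variables. We ask what can be predicted when clipping does occur.

## 3. Main results

The first theorem adapts the usual error estimate for the implicit Euler scheme (see [14]) to criterion (2.2). Put $T_k=\sum_{j<k}h_j$.

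**Theorem 3.1.** *Every sequence satisfying* (2.3) *obeys*

$$\|x^k-\xi(T_k)\|^2\le\frac2c\sum_{j<k}h_j\int_{T_j}^{T_{j+1}}\|\dot\xi\|^2dt.\tag{3.1}$$

*Every run converges to an equilibrium $x^\infty$, and*

$$\|x^\infty-\bar x\|^2\le2c^{-2}\lambda_{\max}\{\Phi(x^0)-\Phi^*\}.\tag{3.2}$$

**Proof.** Write $\xi_k=\xi(T_k)$ and $l_k=\int_{T_k}^{T_{k+1}}\|\dot\xi\|\,dt$. Put $z=\xi(t)$ in (2.3), apply (2.6) at $y^k$, and average over $[T_k,T_{k+1}]$. On this interval,

$$\|x^{k+1}-\xi(t)\|^2-\|x^k-\xi(t)\|^2\ge\|x^{k+1}-\xi_{k+1}\|^2-\|x^k-\xi_{k+1}\|^2-2l_k\|x^k-x^{k+1}\|.$$

Also,

$$2\int_{T_k}^{T_{k+1}}\dot\xi^T(y^k-\xi)\,dt\le\|x^k-\xi_k\|^2-\|x^k-\xi_{k+1}\|^2+2l_k\|x^k-y^k\|.$$

Using $2lu-cu^2\le l^2/c$ twice, we obtain

$$\|x^{k+1}-\xi_{k+1}\|^2\le\|x^k-\xi_k\|^2+2l_k^2/c.$$

The Cauchy–Schwarz inequality now gives (3.1).

For a run, (2.3) with $z\in C^*$ shows that $\|x^k-z\|$ is nonincreasing, $x^k-y^k\to0$ and $\Phi(y^k)\to\Phi^*$. Hence a cluster point of $\{x^k\}$ lies in $C^*$ and is the limit. Letting $k\to\infty$ in (3.1) gives (3.2). □

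For the rest of this section the network is acyclic. An *envelope* is a vector

$$x=\max\{0,Aw^1,\dots,Aw^J\},$$

stored as the list of rational vectors $w^j\in R^d$. The starting point is an envelope. If $x$ is an envelope, so is

$$(x-Av)_+=\max\{0,-Av,A(w^1-v),\dots,A(w^J-v)\}.\tag{3.3}$$

This is Lindley's recursion from queueing theory. By (1.2), an exact proximal step has the form (3.3), so it adds only one vector to the list. The difficulty is to find $v$ when sums over paths are known only roughly and the subproblem is exponentially ill-conditioned.

We first estimate such sums. The proof combines the rounded dynamic programming of [7,12] with the sampling idea of [10].

**Lemma 3.1.** *Let $x$ be an envelope, $r\in\{1,2\}$, and let $\mathcal P$ be a set of paths with a polynomial-time membership test. Then $\sum_{p\in\mathcal P}x_p^r$ can be estimated within $\delta\|x\|_r^r$, with failure probability at most $\beta$. The time is polynomial in $N$, the length of $x$, $1/\delta$ and $\log(1/\beta)$.*

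**Proof.** Scale the $w^j$ to integers. Fix one of them, say $w$, and a pair $\omega$ with origin $o$ and destination $f$. Let $n_0$ be the number of nodes. Let $\langle\cdot\rangle$ fix $0$ and round positive numbers up to a power of $1+1/n_0$. For integers $s$, define in reverse topological order

$$W_f(s)=\langle\min\{s_+,\|w\|_1\}^r\rangle,\qquad W_u(s)=\Bigl\langle\sum_{a=(u,u')}W_{u'}(s+w_a)\Bigr\rangle\quad(u\ne f).$$

These functions are nondecreasing and take polynomially many values. They can therefore be computed in polynomial time as lists of steps. At most $n_0$ roundings occur along a path, so $W_o(w_\omega)\le3\|x\|_r^r$.

If $W_o(w_\omega)>0$, start at $o$ with $s=w_\omega$. Choose the next link $a=(u,u')$ with probability proportional to $W_{u'}(s+w_a)$, and add $w_a$ to $s$. This probability is at least $W_{u'}(s+w_a)/W_u(s)$. By telescoping, each path $p$ of $\omega$ is drawn with a computable probability of at least $((Aw)_p)_+^r/(3\|x\|_r^r)$.

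Let $\pi$ be the uniform mixture of these distributions over all $w$ and $\omega$. There are at most $Jd$ of them, and if there are none then $x=0$. For $p$ drawn from $\pi$, the variable $1_{\mathcal P}(p)x_p^r/\pi(p)$ has the required mean and lies in $[0,3Jd\|x\|_r^r]$. Hoeffding's inequality completes the proof. □

**Proposition 3.1.** *Let $x$ be an envelope, let $h>0$ and $\eta\in(0,1)$ be rational, and put $z^*=J_h(x)$. Suppose that $N'\ge N$ is given and $\|x\|,h,1/h,1/\eta\le2^{N'}$. With probability at least $1-2^{-N'}$, one can find $v$ of length $\mathrm{poly}(N')$ such that*

$$\|(x-Av)_+-z^*\|\le\eta\rho,\qquad \rho:=\max\{\|z^*\|,\sigma\}.$$

*The time is polynomial in $N'$, $1/\eta$ and the length of the input.*

**Proof.** In this proof "moderate" refers to $N'$.

*The dual problem.* Since $J_h$ is nonexpansive and fixes $C^*$, all loads of $z^*$ are smaller than a moderate number $S'$. Define

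$$z(v)=(x-Av)_+,\qquad Q(v)=\tfrac12\|z(v)\|^2,\qquad G(v)=\sum_e\max_{0\le s\le S'}\{v_es-h\phi_e(s)\}.$$

Both $Q$ and $G$ are convex and differentiable. Put $H=Q+G$ and $v_e^*=h\phi_e'((A^Tz^*)_e)$. Then $z(v^*)=z^*$ and $\nabla G(v^*)=A^Tz^*=-\nabla Q(v^*)$, so $v^*$ minimizes $H$.

The norm of $v^*$ is moderate. Indeed, $v_e^*\le h\phi_e'(S')$, the link components are positive, and $-(Av^*)_p\le z_p^*$ bounds the other components from below.

For scalars we have $\frac12u_+^2-\frac12w_+^2-w_+(u-w)\ge\frac12(u_+-w_+)^2$. It follows that

$$\Gamma(v):=H(v)-H(v^*)\ge\tfrac12\|z(v)-z^*\|^2,\qquad W(v):=Q(v)+\sigma^2\le2\rho^2+2\Gamma(v).\tag{3.4}$$

Put $\eta_0=\eta^2/8$, and call $v$ *good* if $\Gamma(v)\le\eta_0\rho^2$. There is a ball $\mathcal B$ about $v^*$, whose radius has a moderate reciprocal, on which $\Gamma\le\eta_0\sigma^2/2$.

We minimize $H$ by the ellipsoid method with inexact function values, in the spirit of [13]. We use the following fact [8, Section 3.3]. Suppose that a halfspace has on its boundary a point of the ellipsoid $\mathcal E$ shrunk about its centre by the factor $1/(2d)$. Then its intersection with $\mathcal E$ lies in a computable ellipsoid whose volume is smaller by a factor $1-\Omega(1/d)$. Polynomially many such updates can be made with numbers of polynomial length.

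Start with a moderate ball containing $\mathcal B$. Fix a polynomial number of updates after which the volume is below that of $\mathcal B$. All the ellipsoids lie in a moderate ball, on which $\sigma^2\le W\le2^I\sigma^2$ for some $I=\mathrm{poly}(N')$.

Lemma 3.1 estimates $W$ with any inverse-polynomial relative error $\delta\le1/10$, and we condition on all estimates being successful. The half-axes, $G$ and $\nabla G$ can be computed to polynomially many digits. Since $W\ge\sigma^2$, their errors are absorbed in the bounds below.

*Construction of a cut.* Let $u_1,\dots,u_d$ be the half-axes of $\mathcal E$, and put $\beta=1/(2d(I+1))$. Start with $w$ at the centre. Move to a neighbour $w\pm\beta u_i$ whenever its estimated value of $W$ exceeds three times the estimate at $w$. Each move at least doubles $W$, so there are at most $I$ moves. The final point $w$ lies in the shrunken ellipsoid and satisfies

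$$W(w\pm\beta u_i)\le4W(w)\qquad(i=1,\dots,d).$$

Let $0<\tau\le\beta/2$. If $z_p$ is positive somewhere on the segment $[w,w+\tau u_i]$, then $z_p\ge\frac\beta2|(Au_i)_p|$ at one of the points $w\pm\beta u_i$. Summing over these paths $p$ gives

$$0\le Q(w+\tau u_i)-Q(w)-\tau\nabla Q(w)^Tu_i\le\frac{\tau^2}{2}\sum_p(Au_i)_p^2\le\frac{32\tau^2}{\beta^2}W(w).$$

An estimated difference quotient therefore gives $\nabla Q(w)^Tu_i$ within $(32\tau/\beta^2+5\delta/\tau)W(w)$. Choose $\tau$ and then $\delta$ inverse-polynomially small. We obtain a vector $g$ with $|(g-\nabla H(w))^Tu_i|\le\eta_0W(w)/(16d)$ for all $i$, and hence

$$|(g-\nabla H(w))^T(v-w)|\le\eta_0W(w)/8\qquad\forall v\in\mathcal E.\tag{3.5}$$

Record $w$ and cut with $g^T(v-w)\le0$. If $g=0$, stop.

*Correctness.* If $w$ is not good, then (3.4) makes the right side of (3.5) smaller than $\Gamma(w)/2$. For $v\in\mathcal B\cap\mathcal E$, convexity gives

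$$g^T(v-w)<\Gamma(v)-\Gamma(w)/2<0.$$

So $g\ne0$, and the cut removes no point of $\mathcal B$. By the volume bound, some recorded point is good.

Estimate $H$ at each recorded point within $\eta_0W/8$, and let $v$ have the least estimate. Comparison with a good point, using (3.4), gives

$$(1-\eta_0/4)\Gamma(v)\le(3/2+\eta_0/4)\eta_0\rho^2 .$$

Thus $\Gamma(v)\le2\eta_0\rho^2$ and $\|z(v)-z^*\|\le\eta\rho/\sqrt2$. Rounding $v$ to polynomially many digits preserves the asserted bound. □

The curve $\xi$ may need exponential time to settle. We cover that time with geometrically increasing proximal parameters.

**Algorithm.** Let $1/\varepsilon$ be a positive integer, and let $S$ be as in Lemma 2.2.

*Step 1.* Put $h_k=\varepsilon^2\sigma^2S^{-1}(1+\varepsilon^2)^k$. Let $K$ be the least index with $T_K\ge\max\{1,(S/(\varepsilon\sigma))^5\}$. Set $\eta=\varepsilon/(3K)$ and $\hat x^0=x^0$.

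*Step 2.* For $k=0,\dots,K-1$, apply Proposition 3.1 to $(\hat x^k,h_k,\eta)$ to obtain $v^k$. Store $\hat x^{k+1}=(\hat x^k-Av^k)_+$ in the form (3.3).

**Theorem 3.2.** *For acyclic networks, the algorithm runs in time polynomial in $N$ and $1/\varepsilon$. With probability at least $3/4$, the envelope $\hat x^K$ satisfies*

$$\|\hat x^K-\bar x\|\le5\varepsilon R,\qquad R:=\|x^0\|+\min_{x^*\in C^*}\|x^*\|\le\|x^0\|+\|\bar x\|.$$

**Proof.** We have $K=O(\varepsilon^{-2}(\mathrm{poly}(N)+\log(1/\varepsilon)))$. Let $x^{k+1}=J_{h_k}(x^k)$ be the exact sequence. Since $h_k=h_0+\varepsilon^2T_k$, inequalities (3.1) and (2.7) give

$$\|x^K-\xi(T_K)\|^2\le4\int_0^\infty(h_0+\varepsilon^2t)\|\dot\xi\|^2dt\le4h_0S+2\varepsilon^2R^2\le6\varepsilon^2R^2.$$

Lemma 2.2 gives $\|\xi(T_K)-\bar x\|\le\varepsilon\sigma\le\varepsilon R$.

We have $\|x^k\|\le2R$, and each $J_{h_k}$ is nonexpansive. By induction, $\|J_{h_k}(\hat x^k)\|\le3R$ and $\|\hat x^k-x^k\|\le3k\eta R\le\varepsilon R$. The three errors add up to less than $5\varepsilon R$.

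One value $N'=\mathrm{poly}(N,\log(1/\varepsilon))$ serves in all calls to Proposition 3.1, and it can be chosen with $K2^{-N'}\le1/4$. The stored vectors are sums of the initial vector and the $-v^k$, so they have polynomial length. □

Acyclicity was used only in Lemma 3.1, one O/D pair at a time. The theorem therefore also holds when each pair is confined to its own given acyclic subnetwork.

## 4. Relation to Solodov–Svaiter's method and to the exact PPA

The method of [17] requires $\Delta_k\le\nu\|x^k-y^k\|^2$ and takes $x^{k+1}=\tilde y^k$. In the notation of Lemma 2.1, the last bracket in (2.5) is then $\|a\|^2-\Delta\ge(1-\nu)\|a\|^2$. The inequality $\varphi\le a^Tb$ says that $\|a-b\|^2\le\Delta$, whence $\|b\|\le2\|a\|$. So (2.3) holds with $h_k=\lambda_k$ and $c=(1-\nu)/5$. Theorems 3.1 and 5.1 therefore apply to this method as well. In particular, the two methods select the same equilibrium in the limit $\lambda_{\max}\to0$.

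For the exact PPA, small parameters are not needed. Let $x^\lambda$ be its limit for a constant rational $\lambda>0$ given in the input, and put $k_0=\varepsilon^{-2}$. The values $\Phi(x^k)$ decrease, so (2.3) gives

$$\lambda\{\Phi(x^{k_0})-\Phi^*\}\le\varepsilon^2R^2/2 .$$

By (3.1), $x^\lambda$ lies within $\sqrt2\,\varepsilon R$ of the limit of the curve started at $x^{k_0}$. The estimates in Lemma 2.2 and Theorem 3.2 remain valid for that curve, because neither $\Phi$ nor any distance to an equilibrium has increased. On an acyclic network we may thus put $k_0$ steps with parameter $\lambda$ in front of the algorithm and take $\eta=\varepsilon/(3(K+k_0))$. This approximates $x^\lambda$ within $7\varepsilon R$ in randomized polynomial time.

## 5. A hard example for network equilibrium problems

If $n$ is polynomial in $N$, Theorem 3.2 also controls the $\ell_1$ error, after $\varepsilon$ is divided by $\sqrt n$. We now show what happens when $n$ is exponential. A *turn* is a pair of consecutive links. The *share* of a set of turns in $x$ is the flow on paths containing one of them, divided by $\|x\|_1$.

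**Theorem 5.1.** *Fix $\varepsilon\in(0,1/2)$ and $\nu,\gamma_L,\gamma_U,\lambda_{\max}$. From a quantified Boolean formula one can construct in polynomial time an acyclic instance with $x^0=(1,\dots,1)^T$ and a set of turns with the following property. In $\bar x$, and in the limit of every run, the share of these turns is at least $1-\varepsilon$ if the formula is true and at most $\varepsilon$ if it is false. Distinguishing the two cases is therefore PSPACE-hard.*

The last assertion follows from the PSPACE-completeness of quantified Boolean formulas [18]. It suffices to prove the others with $O(\varepsilon)$ in place of $\varepsilon$. All implied constants below are absolute.

For a nonnegative function $w$, the notation $\dot w=[r]$ means that, almost everywhere, $\dot w=r$ when $w>0$ and $\dot w=r_+$ when $w=0$. A *circuit* is a list of signals $u_j:[0,\infty)\to[0,4]$, each of one of two kinds:

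* a *gate* $u_j=(b+\sum\pm u_i)_+$, where $b$ is a bounded integer and the sum contains a bounded number of earlier signals, with repetitions allowed;
* a *store* $\dot u_j=[1-(u_j+U)^4]$, $u_j(0)=0$, where $U$ is zero or an earlier signal.

**Lemma 5.1.** *From a quantified Boolean formula one can construct in polynomial time a circuit containing signals $\rho,\chi$ with values in $[0,2]$ such that $\rho(t_1)=0$ for some $t_1\in[1/4,1]$, and for all $t\ge t_1$,*

$$\chi=\rho\ \text{ if the formula is true},\qquad \chi=2-\rho\ \text{ if it is false}.$$

**Proof.** We may write the formula as $\exists a_1\forall a_2\cdots\exists a_\ell\,V(a_1\cdots a_\ell)$, with $\ell$ odd and $a_i\in\{1,2\}$. For shorter words put $V(a)=\neg(V(a1)\vee V(a2))$. The truth value of the formula is then $V(1)\vee V(2)$.

Gates can form minima, maxima and the NOR operation $(1-u-u')_+$. They can form $\min\{1,2^ju\}$ by $j$ repetitions of $u\mapsto\min\{1,2u\}$.

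*Pulses.* The clock is the store $\dot\tau=1-\tau^4$. Its speed lies in $[15/16,1]$ while $\tau\le1/2$. Put $\vartheta=\min\{1,4\tau\}$, and divide $[0,1]$ into $L=4^\ell$ equal *slots*, numbered by $\ell$ digits in base four.

We use the sawtooth and bit extraction constructions of [19,2]. Applying $u\mapsto\min\{2u,2-2u\}$ to $\vartheta$ a total of $2\ell+1$ times produces $2\operatorname{dist}(L\vartheta,\mathbb Z)$. Hence

$$P=(4\operatorname{dist}(L\vartheta,\mathbb Z)-1)_+$$

is a signal with one triangular pulse on the middle half of each slot. The time integral of a pulse lies in $[1/(16L),1/(15L)]$. Where $P>0$, the binary digits $\beta_1,\dots,\beta_{2\ell}$ of the slot number are given exactly by

$$r_0=\vartheta,\qquad \beta_i=\min\{1,4L(2r_{i-1}-1)_+\},\qquad r_i=\min\{1,(2r_{i-1}-\beta_i)_+\}.$$

If a NOR circuit applied to these digits has output $G$, then $(P+G-1)_+$ keeps exactly the pulses in the slots that it accepts.

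*Quantifiers.* A word $a\in\{1,2\}^i$ with $i<\ell$ has the *reset slot* $a0\cdots0$ and the *read slot* $a30\cdots0$. A word of length $\ell$ is its own read slot. Let $R_i$ and $D_i$ consist of the pulses in the reset and read slots of the words of length $i$.

We construct a signal $O_i$ consisting of the pulses in the read slots of those $a\in\{1,2\}^i$ for which $V(a)$ is true. The signal $O_\ell$ is obtained directly. For $i=\ell-1,\dots,0$, define a store $w_i$ and signals $M_i,O_i$ by

$$\dot w_i=[1-(w_i+1-O_{i+1}+3R_i)^4],\qquad M_i=\min\{1,2^{26}Lw_i\},\qquad O_i=(D_i-M_i)_+ .$$

We have $w_i\le1$. By convexity, the expression in square brackets is at most $4O_{i+1}-12R_i$. Where $R_i=0$, it is at least $O_{i+1}-15w_i$.

After the reset slot of $a$ and before the next reset, the only possible pulses of $O_{i+1}$ belong to $a1$ and $a2$. Both precede the read slot of $a$. Together they raise $w_i$ by at most $8/(15L)<12/(16L)$. By induction, each reset returns $w_i$ to zero.

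If neither pulse occurs, $w_i$ stays zero. If one occurs, then afterwards $w_i\ge e^{-15}/(16L)>2^{-26}/L$, up to the next reset or time $1$. Thus $M_i=V(a1)\vee V(a2)$ in the read slot of $a$, and $O_i$ is as claimed. Likewise, $M_0$ equals the truth value of the formula while $1/4\le\tau\le1/2$.

Let $\tau(t_1)=1/4$, and put

$$\rho=\min\{1,(4\tau-1)_+\},\qquad \chi=\max\{\rho,\,2-\rho-2M_0\}.$$

The assertion holds while $1/4\le\tau\le1/2$. Later $\rho=\chi=1$, so it continues to hold. □

**The network.** Put $\mu=(\rho,2-\rho,\chi,2-\chi)$. Append four gates, called *controls*, with signals $2-\mu_a$ for $a=1,\dots,4$. They are not used as arguments of other signals.

Replace each use of a signal as an argument by a *wire*, that is, a chain of *relays* $u\mapsto(4-u)_+$. Use two relays for a negative term or for the argument of a store. Use three for a positive term, and add $4$ to the constant of the gate.

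Call all resulting elements *cells*, and number them $1,\dots,J$ in order of dependence. Cell $j$ has a set $I_j$ of earlier cells as inputs. With $U_j=\sum_{i\in I_j}u_i$, it satisfies

$$u_j=(b_j-U_j)_+\qquad\text{or}\qquad \dot u_j=[b_j^4-(u_j+U_j)^4],\quad b_j=1 .$$

We may assume $b_j\ge0$. Both $b_j$ and $|I_j|$ are bounded, and all signals are $\Lambda$-Lipschitz with $\Lambda=2^{O(J)}$.

Let $\kappa\ge1$ be an integer and $K$ a power of two, both to be chosen later. A *fan of order $j$* is a series of $j\log_2K$ pairs of identical parallel links. It has $K^j$ paths.

Cell $j$ receives its own O/D pair and a *sensing link*, which is used by $j$ and by the cells in $I_j$. Its route begins with a private link and a private fan of order $j$. It then visits its own sensing link and those of the cells to which it is an input. Sensing links are node-disjoint, and the parts of a route are joined by private links.

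Add $M=\lceil J/\varepsilon\rceil$ *junctions*. A junction has two origins, a central node, a destination and four sensing links numbered $1,\dots,4$.

* Traffic from origin $r\in\{1,2\}$ passes a private link, a fan of order $J+1$ and sensing link $r$, and reaches the central node.
* It then chooses $c\in\{1,2\}$ and passes sensing link $2+c$ on its way to the destination.

These parts are again joined by new links. After its own sensing link, control $a$ visits sensing link $a$ of junctions $1,\dots,M$, in this order. The designated turns are those at the central nodes with $r=c$.

**Lemma 5.2.** *The sensing links on the relay routes can be ordered so that the network is acyclic and each O/D pair has only the paths described above.*

**Proof.** Regard the junctions together with the four control routes as one *block*. Regard the route of every other cell that is not a relay as a further block.

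Inside the first block, the junction number never decreases along a path. From a sensing link of type $1$ or $2$, one cannot reach a link of the other of these two types. From a sensing link of type $3$ or $4$, one reaches only sensing links of the same type. Hence each block is acyclic and contains only the intended paths.

Contract each sensing link to a node. Ignore the initial and final pendant parts of the relay routes, through which no other path can pass. A wire becomes a chain of two or three arcs joining distinct blocks. Orient these arcs alternately, so that every interior node of the chain is a source or a sink.

No directed path now meets two blocks. No directed cycle, and no path with both ends in a block, uses a wire arc. Finally, a second path between the ends of a wire arc would form an undirected cycle with that arc. This cycle would contain the whole wire, so the second path would meet two blocks, which is impossible. □

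**The costs.** Let $\kappa_j=1$ for stores and $\kappa_j=\kappa$ for the other cells. The coefficient $c_a$ is $\kappa_jK^{-j}$ on the sensing link of cell $j$, is $\kappa K^{-J-1}$ on the sensing links of junctions, and is $K^{-J-2}$ elsewhere. Put $t_a^0=c_a/0.15$.

All paths of a pair have the same free-flow cost. Let $q_\omega$ exceed that cost by $\kappa_jb_j^4K^{-j}$ for cell $j$, and by $32\kappa K^{-J-1}$ for a pair in a junction.

For the moment take $m_\omega=0$, and let $\xi_0$ be the curve (2.6) started at $0$. By symmetry and uniqueness, paths that differ only inside a fan carry equal flows. Let $X_j$ be the total flow of cell $j$. In any one junction, let $g_{rc}$ be the flow with choices $r,c$, and let $s_a$ be the load of sensing link $a$. Then

$$\dot X_j=\Bigl[\kappa_j\Bigl(b_j^4-\bigl(X_j+\sum_{i\in I_j}X_i\bigr)^4\Bigr)-e_j\Bigr],\tag{5.1}$$

$$\dot g_{rc}=[-\pi_r-\pi_{2+c}],\qquad \pi_a=\kappa(s_a^4-16)+e_a'.\tag{5.2}$$

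Here $e_j,e_a'\ge0$ collect the congestion costs of the remaining links, multiplied by the number of paths in the fan.

It follows that $X_j\le b_j$ and $g_{rc}\le2$, so all loads are $O(1)$. Each remaining link contributes $O(\kappa/K)$, because any other sensing link on the route of a cell belongs to a later cell or to a junction. Thus

$$e_j,\ e_a'=O\bigl((J+M)\kappa K^{-1}\log K\bigr).\tag{5.3}$$

The fans make later cells so responsive that they react to costs which earlier cells barely notice.

**Lemma 5.3.** *One can choose $\kappa$ and $K$ of polynomial length so that, for every $t\ge1$, $\|\xi_0(t)\|_1\ge M$ and the designated turns have share $1-O(\varepsilon)$ in $\xi_0(t)$ if the formula is true, and $O(\varepsilon)$ if it is false.*

**Proof.** Let $B$ be a large absolute constant. Choose $\delta$ so that $\eta:=B^J\delta$ is a sufficiently small constant multiple of $\varepsilon^2$. In particular, $J\delta\le1/8$. Take $\kappa\ge B\Lambda\delta^{-5}$. Then take $K$ so large that the terms in (5.3) are at most $\delta^4$. These numbers can be chosen with polynomial length.

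*The cells.* We claim that

$$|X_j(t)-u_j(t)|\le B^j\delta\qquad(t\ge j\delta).\tag{5.4}$$

By induction, the total error in the inputs of cell $j$ is at most $E=|I_j|B^{j-1}\delta$ for $t\ge(j-1)\delta$.

Consider a gate or relay. If $X_j>u_j+E+\delta$, its sensing link has load at least $b_j+\delta$, so $\dot X_j\le-\kappa\delta^4$. If $X_j<u_j-E-\delta$, then $u_j>0$ and the load is at most $b_j-\delta$, so $\dot X_j\ge(\kappa-1)\delta^4$. Since $u_j$ is $\Lambda$-Lipschitz, the error falls to $E+\delta$ within time $\delta$ and never exceeds it again.

For a store, both $X_j$ and $u_j$ lie in $[0,j\delta]$ at time $(j-1)\delta$. Whenever they differ by more than $E+\delta$, their distance has derivative at most $-\delta^4+e_j\le0$. So the error stays at most $E+j\delta$. This proves (5.4).

*The junctions.* Let $\mathcal G(t)$ be the nonempty set of nonnegative $2\times2$ matrices with row sums $\mu_1,\mu_2$ and column sums $\mu_3,\mu_4$. For $g\ge0$, let $v_a$ be the deviation of its $a$th sum from $\mu_a$. Then

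$$\operatorname{dist}(g,\mathcal G(t))\le7\|v\|_\infty.\tag{5.5}$$

Indeed, $g_{11}$ is within $2\|v\|_\infty$ of its feasible interval $[(\mu_1-\mu_4)_+,\min\{\mu_1,\mu_3\}]$. Once it is moved there, the other entries need changes of at most $3$, $3$ and $4$ times $\|v\|_\infty$. By (5.5), $\mathcal G$ is $7\Lambda$-Lipschitz in the Hausdorff distance.

For $t\ge1/8$, (5.4) gives $|s_a-2-v_a|\le\eta$. Since $(s-2)(s^4-16)\ge8(s-2)^2$ for $s\ge0$, we obtain

$$\sum_av_a\pi_a\ge\kappa\bigl(8\|v\|_\infty^2-O(\eta)\bigr).$$

Let $D(t)=\operatorname{dist}(g(t),\mathcal G(t))\le4$. The correction at zero in (5.2) cannot increase this distance. Thus, almost everywhere on $\{D\ge\varepsilon\}$,

$$\dot D\le7\Lambda-\frac1D\sum_av_a\pi_a\le7\Lambda-\frac{\kappa\varepsilon^2}{28}.$$

Consequently $D(t)\le\varepsilon$ for all $t\ge1/4$. In particular, the total flow of the junction is within $2\varepsilon$ of $2$.

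Suppose the formula is true, and consider the quantity met in Section 2,

$$\psi=g_{11}-g_{12}-g_{21}+g_{22}.$$

For $t\ge t_1$, the matrices in $\mathcal G(t)$ are symmetric and have total $2$. At $t_1$ the only one is $\operatorname{diag}(0,2)$, so $\psi(t_1)\ge2-2\varepsilon$.

The terms $\pi_a$ cancel in $\dot\psi$. Hence $\dot\psi\ge0$ unless $g_{12}=0$ or $g_{21}=0$. In either of these cases, the nearest matrix in $\mathcal G(t)$ has off-diagonal entries at most $\varepsilon$, which gives $\psi\ge2-6\varepsilon$. Therefore $\psi\ge2-6\varepsilon$ for all $t\ge t_1$, and so $g_{12}+g_{21}\le4\varepsilon$.

If the formula is false, exchanging the columns gives $g_{11}+g_{22}\le4\varepsilon$. The cells carry a total flow of $O(J)=O(\varepsilon M)$, while the junctions carry at least $M$. The lemma follows. □

**Proof of Theorem 5.1.** It remains to restore the starting point and the logarithms, and to pass from the curve to runs.

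Let $\Phi_0$ be the potential constructed above, and put $Z=\lceil n/\varepsilon\rceil$. The function $\Phi_1(x)=Z^2\Phi_0(x/Z)$ has the same form, with all capacities equal to $Z$. Its curve from $0$ is $Z\xi_0$.

Now set $m_\omega=\theta\in(0,1]$ for all pairs. The potential becomes

$$\Phi=\Phi_1+\theta\Psi,\qquad \Psi(x)=\sum_\omega(s_\omega\log s_\omega-s_\omega)\ge-d.$$

Let $\xi$ be its curve from $(1,\dots,1)^T$. Adding the inequalities (2.6) for the two curves gives

$$\frac{d}{dt}\|\xi-Z\xi_0\|^2\le2\theta\{\Psi(Z\xi_0)-\Psi(\xi)\}\le\theta S_1,$$

where $S_1\ge1$ is a moderate integer independent of $\theta$.

Each demand equals the flow on a private link. So the constant $S$ in Lemma 2.2 is also independent of $\theta$. Take $t=S^5$ and $\theta=1/(S_1t)$. Then

$$\|\bar x-Z\xi_0(t)\|\le1+\sqrt{n+1}.$$

Finally, multiply $\Phi$ by a small positive rational number. This only changes the unit of cost, and it leaves $\bar x$ unchanged. By (3.2), a factor of polynomial length ensures $\|x^\infty-\bar x\|\le1$ for every run.

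Both $\bar x$ and $x^\infty$ are now within $4n\le4\varepsilon Z$ of $Z\xi_0(t)$ in the $\ell_1$ norm. Since $\|Z\xi_0(t)\|_1\ge ZM$, Lemma 5.3 gives the asserted shares. □

**Corollary 5.1.** *Unless $\mathrm{BPP}=\mathrm{PSPACE}$, no randomized polynomial-time algorithm finds, for every acyclic instance and with probability at least $3/4$, an envelope $x$ with*

$$\|x-\bar x\|_1\le\tfrac18\bigl(\|x^0\|_1+\|\bar x\|_1\bigr).$$

**Proof.** Use the construction with $\varepsilon$ so small that the share in $\bar x$ is at least $0.99$ or at most $0.01$, and $\|x^0\|_1=n\le\|\bar x\|_1/10$. The share in $x$ is then above $3/4$ or below $1/4$, respectively. Lemma 3.1 with $r=1$ distinguishes these cases. □

The hardness comes from the selection. At each junction, flow can be moved between the diagonal and the off-diagonal turns without changing any load. Equilibria with either pattern therefore exist whether the formula is true or false.

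Two questions are not settled here. We do not know whether Theorem 3.2 extends to unrestricted path sets in networks with cycles. Nor do we prove that the prediction problem of Theorem 5.1 belongs to PSPACE.
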